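# Exact Tail Conditions for Detecting Structural Changes in Multivariate Volatility via Low-Dimensional Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tests for changes in a volatility matrix monitor quantiles, signs or ranks computed from one or two assets at a time. Bounded scores free the size of these tests from moment conditions. We determine what is required for power. If the innovation tail is bounded by a function $H$ and there are at least five assets, the bivariate distributions reveal every volatility change if and only if $\int_1^\infty dx/\{x^3H(x)\}=\infty$. When the integral converges, both abrupt and smooth changes can leave every bivariate distribution exactly unchanged, the latter with eight or more assets. This also happens for $\alpha$-stable innovations of every index $\alpha<2$. Larger groups of assets do not help: the critical moment remains two whenever each group contains fewer than a third of the assets. For regularly varying $H$ with divergent integral, the multiple-quantile signal of two-asset portfolios dominates the variation of the volatility path, and changes are detectable at the Gaussian minimax rate. Scores that use all assets jointly attain this rate under any tail.

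**JEL Codes**: C12, C14, C32.

**Keywords**: Structural change; Multivariate volatility; Identification; Infinite variance; Cramér–Wold theorem.

## 1 Introduction

Classical tests for a constant covariance matrix, such as those of Aue et al. (2009), need at least four moments. Financial returns may have fewer, and infinite-variance models have been in use since Mandelbrot (1963). The usual remedy replaces each covariance by a robust measure computed from the same two series. Examples are rank correlations, robust scales of sums and differences (Gnanadesikan and Kettenring, 1972), and medians of cross-products (Falk, 1997).

Wu, Wu, Xiao and Zhang (2026), hereafter WWXZ, develop this idea into an omnibus test that monitors a range of quantiles of every cross-product $u_{it}u_{jt}$. They obtain a normal null limit without moment conditions. Their power theory, however, assumes that the volatility change produces a positive quantile signal, and their local analysis appeals to an identification condition. This leaves open whether a change in volatility must move these quantiles at all, and how heavy the tails can be before it need not.

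Two strands of earlier work bear on this question. The first concerns Cramér–Wold theorems. Cuesta-Albertos et al. (2007) determine a general law from infinitely many projections when all moments exist and satisfy Carleman's condition. Fraiman et al. (2023) show that $d(d+1)/2$ projections suffice, without moments, for elliptical laws. Neither result covers linear transformations of an arbitrary heavy-tailed law. The second strand shows that the mean of a sum of three nonintegrable variables is not determined by their marginals (Simons, 1977; Puccetti et al., 2019). Those examples choose two couplings freely. In a volatility model, the second law must be a linear image of the first.

This paper gives an exact answer. For innovations with tail bounded by $H$, the pairwise distributions identify all volatility changes precisely when

$$\int_1^\infty\frac{dx}{x^3H(x)}=\infty. \tag{1}$$

The boundary lies just beyond finite variance: a tail $x^{-2}\log x$ is allowed, whereas $x^{-2}(\log x)^{1.01}$ is not. Beyond the boundary, the risk of a hedged portfolio can be multiplied by any factor while every pair of assets keeps its distribution. The same obstruction affects groups of $k$ assets whenever $d\ge3k+1$. Second moments are therefore essentially the price of looking at few assets at a time, whichever robust score is used.

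We also quantify the positive side. Under finite variance and with a sufficiently wide quantile range, the signal that WWXZ assume to be positive is at least a constant times the variation of the volatility path. Replacing cross-products by two-asset portfolios extends this bound to all regularly varying tails satisfying (1).

Section 2 sets out the model. Section 3 states the results, Section 4 gives a three-factor example, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

We write $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|_F$ for the Euclidean, maximum and Frobenius norms, $e_i$ for the coordinate vectors, and $\mathbb I(\cdot)$ for the indicator. A law is *nondegenerate* if it is not concentrated on a proper linear subspace. Positive constants $c$ and $C$ may change from line to line.

## 2 The Model and the Signal

### 2.1 Model and Hypotheses

We use the model of WWXZ,

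$$u_t=S_t\varepsilon_t,\qquad S_t=\Sigma_t^{1/2},\qquad t=1,\dots,T.$$

Here $S_t$ is a deterministic, symmetric, positive definite $d\times d$ matrix, and $\{\varepsilon_t\}$ is strictly stationary with unknown law. The null hypothesis $\mathbb H_0$ states that $\Sigma_t$ is constant.

An *envelope* is a nonincreasing function $H:[0,\infty)\to(0,1]$ that equals one on $[0,1]$. Let $\mathcal P(H)$ be the set of nondegenerate laws with $\Pr(|\varepsilon|>x)\le H(x)$ for all $x$.

A family of functions on $\mathbb R^d$ *identifies volatility over* $\mathcal P(H)$ if the following holds for every law in $\mathcal P(H)$ and all positive definite $S_0\ne S_1$: for some $f$ in the family, $f(S_0\varepsilon)$ and $f(S_1\varepsilon)$ have different distributions. We study three families.

- The *cross-products* $u_iu_j$, $i\le j$.
- The *pairs* $(u_i,u_j)$, $i\le j$.
- The *portfolios* $a^\top u$, $a\in\mathcal A$. Here $\mathcal A$ is a finite set of nonzero vectors in the unit ball such that the matrices $aa^\top$ span the symmetric matrices. The leading example is $\mathcal A=\{(e_i+e_j)/2:i\le j\}$.

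### 2.2 The Multiple-Quantile Signal

For a scalar function $f$ in the family, let $F_t^f$ be the distribution function of $f(u_t)$. Let $G^f(\tau)$ be the $\tau$-quantile of $T^{-1}\sum_tF_t^f$. For an interval $\mathcal I\subset(0,1)$, define

$$\Lambda_T=\frac1T\sum_{t=1}^T\sum_f\int_{\mathcal I}\big\{\tau-F_t^f(G^f(\tau))\big\}^2d\tau. \tag{2}$$

For cross-products, this is the population signal $\Lambda_{A,T}$ of WWXZ with uniform weights. Their consistency theorem assumes that it has a positive limit.

## 3 Identification and Power Theory

This section first characterizes identification, then describes the changes that escape detection, and finally turns to power.

### 3.1 The Exact Tail Condition

**Theorem 1.** *Let $H$ be any envelope.*

*(a) For $d\ge5$, the pairs identify volatility over $\mathcal P(H)$ if and only if (1) holds.*

*(b) For $d\ge3$, the portfolios identify volatility over $\mathcal P(H)$ if and only if (1) holds.*

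*(c) Suppose $H(x)\asymp x^{-2}(\log x)^\gamma$ as $x\to\infty$. The cross-products identify volatility if $\gamma<1$. They do not if $\gamma>1$ and $d\ge5$.*

*The sufficiency statements hold in every dimension.*

The theorem imposes no density, symmetry or regular variation. Parts (a) and (b) show that full bivariate distributions tolerate no heavier tails than $d(d+1)/2$ scalar series do. Part (b) shows that adding finitely many portfolios does not move the boundary.

For sufficiency, we find a quadratic form that never decreases when $S_0\varepsilon$ is replaced by $S_1\varepsilon$. We write it as a combination of squared portfolio returns and truncate each term separately. The truncation error is bounded by a weighted Dirichlet energy of the cutoff, which can be made arbitrarily small when (1) holds. The choice of cutoff is borrowed from capacity criteria for recurrence (see Grigor'yan, 1999). Necessity follows from the next theorem.

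### 3.2 Invisible Changes

Write $d=r+m$. For an $m\times r$ matrix $B$ and a positive definite $r\times r$ matrix $\Gamma$, define the positive definite matrix

$$S(\Gamma)=\begin{pmatrix}\Gamma+B^\top B&B^\top\\ B&I_m\end{pmatrix}.$$

If $\varepsilon=(s,\,y-Bs)$, then

$$S(\Gamma)\varepsilon=(\Gamma s+B^\top y,\ y). \tag{3}$$

This is a factor model with $m$ observed factors $y$, loadings $B$, and idiosyncratic volatility $\Gamma$. For $r=2n$, $\rho\in(0,1)$ and an orthogonal $n\times n$ matrix $O$, let

$$\Gamma_{\rho,O}=\begin{pmatrix}I_n&\rho O\\ \rho O^\top&I_n\end{pmatrix}.$$

**Theorem 2.** *Suppose the integral in (1) is finite.*

*(a) Let $r=2n$ and $d\ge3n+2$, and suppose any $n+2$ columns of $(B,I_m)$ are linearly independent. There is a symmetric, infinitely divisible law in $\mathcal P(H)$, with a smooth density, such that for every $\rho$ the bivariate marginals of $S(\Gamma_{\rho,O})\varepsilon$ do not depend on $O$.*

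*(b) Let $r=1$ and $d\ge3$. For every finite set $\mathcal A$ there are a vector $B$ and a law of the same kind such that $a^\top S(1)\varepsilon$ and $a^\top S(2)\varepsilon$ have the same distribution for each $a\in\mathcal A$.*

*(c) For every $\alpha\in(0,2)$, parts (a) and (b) also hold with a symmetric $\alpha$-stable law in place of a law in $\mathcal P(H)$.*

Almost every $B$ satisfies the condition in (a). With $n=1$ and $d=5$, any pattern of breaks between the two regimes $O=\pm1$ is invisible. With $n=2$ and $d=8$, a smoothly rotating $O$ gives an invisible smooth path, which can be taken arbitrarily close to a constant. Hence identification also fails locally.

The proof makes the characteristic function depend, on a cone, on a single function that the change leaves invariant at all two-asset frequencies. The main difficulty is to keep the Lévy measure positive at every scale. In the stable case this resembles the perturbation arguments of Fourier-analytic convex geometry (Koldobsky, 2005). In general, the argument uses the convergence of the integral in (1).

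**Remark 1.** Take i.i.d. innovations from Theorem 2(a), and let $O$ vary arbitrarily with $t$. Each series $\{(u_{it},u_{jt})\}_{t\le T}$ then has exactly its null distribution. Any Bonferroni combination of pairwise tests has power at most its nominal level, for every $T$. The signal of WWXZ is zero for every $\mathcal I$.

Their statistic $\widehat U_T$ also stays bounded. Its numerator is a sum over entries, and its variance estimator is at least the sum of the single-entry variance estimators. By the Cauchy–Schwarz inequality, $\widehat U_T^2\le\sum_{i\le j}\widehat U_{T,ij}^2$, where $\widehat U_{T,ij}$ uses entry $(i,j)$ alone. Each $\widehat U_{T,ij}$ is a rank statistic of a continuous i.i.d. sequence. Their Theorem 1 with $d=1$ therefore gives $\widehat U_T=O_p(1)$ under their kernel and bandwidth conditions.

One might hope to escape this conclusion by using triples or larger groups of assets. The next theorem rules this out.

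**Theorem 3.** *Let $k\ge1$ and $k+1\le r\le d-2k$, and let $\lambda_1,\dots,\lambda_r\in(0,1)$ be distinct. For almost every orthonormal basis $v_1,\dots,v_d$, the matrix*

$$A=I_d-\sum_{i\le r}(1-\lambda_i)v_iv_i^\top$$

*has the following property. For every $\alpha\in(0,2)$ there is a symmetric nondegenerate $\varepsilon$ with $E|\varepsilon|^\alpha<\infty$ such that $\varepsilon$ and $A\varepsilon$ have the same $k$-dimensional marginals.*

Thus, for $2\le k<d/3$, a finite moment of order $\alpha$ guarantees identification from $k$ assets at a time if and only if $\alpha\ge2$. The hidden change from $I_d$ to $A^2$ can be an almost complete collapse of volatility in $d-2k$ directions.

The proof establishes a Liouville property: for bounded sums $f$ of $k$-variate functions, a subquadratic lower bound on $f(Ax)-f(x)$ forces an upper bound of the same order. A duality argument in the manner of Strassen (1965) then produces the law. We use the differencing device from the Darmois–Skitovich theorem and an iteration over scales of Campanato type.

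### 3.3 Signal Strength and Power

Uniform statements require the following conditions, for some $K\ge1$.

**Assumption 1.** The eigenvalues of every $S_t$ lie in $[1/K,K]$.

**Assumption 2.** (a) $E\{(a^\top\varepsilon_t)^2\mathbb I(|\varepsilon_t|\le K)\}\ge|a|^2/K$ for all $a$. (b) $\Pr(|\varepsilon_t|>x)\le H(x)$ for all $x$.

**Assumption 3.** The strong mixing coefficient of $\{\varepsilon_t\}$ at lag $l$ is at most $e^{-l/K}$.

Assumption 1 allows both breaks and smooth variation. Every nondegenerate law satisfies Assumption 2(a) for large $K$. Assumption 3 is used only in Theorem 5.

Let $H^*(x)=H(x)+x^{-1}\int_x^\infty H(z)\,dz$, and consider the condition

$$\int_1^\infty\frac{dx}{x^3H^*(x)}=\infty. \tag{4}$$

It holds if $\int_1^\infty xH(x)\,dx<\infty$, and also if $H(x)=O(x^{-2}\log x)$. For regularly varying $H$ it is equivalent to (1), by Karamata's theorem.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Compute $\Lambda_T$ either (a) from the portfolios, under (4), or (b) from the cross-products, under $\int_1^\infty xH(x)\,dx<\infty$. There are $\tau_0,c>0$, depending only on $(H,K,d,\mathcal A)$, such that for all $T$ and all $\mathcal I\supset[\tau_0,1-\tau_0]$,*

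$$\Lambda_T\ge\frac cT\sum_{t=1}^T\|\Sigma_t-\bar\Sigma\|_F^2,\qquad \bar\Sigma=\frac1T\sum_{t=1}^T\Sigma_t.$$

Part (b) supplies the positivity assumed by WWXZ for every nonconstant continuous path and every nondegenerate law with finite variance, once $\mathcal I$ is wide enough. Part (a) suggests applying their statistic to $u_{it}+u_{jt}$ in place of $u_{it}u_{jt}$. This uses the same number of series and, for regularly varying tails, reaches the boundary of Theorem 1.

We next consider detection rates. Let $\delta_T(n)=\{\log(eT/n)/n\}^{1/2}$. For a bounded vector score $\phi$, let $\bar\phi_I$ be the average of $\phi(u_t)$ over $t\in I$, and let $\bar\phi$ be the full-sample average. Define

$$\widehat Q_T=\max_I\frac{|\bar\phi_I-\bar\phi|_\infty}{\delta_T(|I|)},$$

where $I$ ranges over the dyadic blocks in $\{1,\dots,T\}$ of length at least $(\log T)^5$.

A path has an *$(n,\delta)$-change* if there are two stretches of $n$ consecutive dates, containing dates $t_1$ and $t_2$ respectively, such that $\|\Sigma_{t_1}-\Sigma_{t_2}\|_F=\delta$ and $\|\Sigma_t-\Sigma_{t_i}\|_F\le c_*\delta$ throughout the $i$th stretch.

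**Theorem 5.** *Let $\alpha_0\in(0,1/2)$, $T\ge3$ and $4(\log T)^5\le n\le T/2$. The scores and constants below depend only on $(H,K,d,\mathcal A,\alpha_0)$.*

*(a) Suppose Assumptions 1–3 and (4) hold. There are a bounded function $\Phi$ and constants $c_*,C_*,\zeta$ such that, with $\phi(x)=(\Phi(a^\top x))_{a\in\mathcal A}$, the test $\widehat Q_T>2\zeta$ has size at most $\alpha_0$. Its power is at least $1-\alpha_0$ against every $(n,\delta)$-change with $\delta\ge C_*\delta_T(n)$.*

*(b) The same conclusion holds without Assumption 2(b) and (4) for $\phi(x)=\big(xx^\top/(1+x^\top Nx)\big)_{N\in\mathcal N}$, where $\mathcal N$ is a suitable finite set of positive definite matrices.*

*(c) Even if the innovations are known to be i.i.d. $N(0,I_d)$, every test of size $\alpha_0$ has power at most $2\alpha_0$ against some $(n,\delta)$-change with $\delta=c\,\delta_T(n)$.*

The resulting rate is $T^{-1/2}$ for regimes of length proportional to $T$. For paths that are Hölder of order $\beta\le1$, it is $(\log T/T)^{\beta/(2\beta+1)}$ in the supremum norm. Brutsche and Riepl (2026) obtain the latter rate, with sharp constants, for univariate Gaussian volatility.

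The scan follows the multiscale approach of Dümbgen and Spokoiny (2001). The scores in (b) are those of the multivariate $t$ M-estimator (Kent and Tyler, 1991), and we use its geodesic convexity (Auderset et al., 2005). Part (b) shows that the changes in Theorems 2 and 3 are detectable at the usual rate once the assets are used jointly.

## 4 A Three-Factor Example

Consider two assets and three observed factors:

$$
\begin{aligned}
u_1&=s_1\pm\rho s_2+y_1+y_2+y_3,\\
u_2&=s_2\pm\rho s_1+y_1+2y_2+3y_3,\\
(u_3,u_4,u_5)&=(y_1,y_2,y_3).
\end{aligned}
$$

The sign switches from plus to minus at a break date. All entries and all $2\times2$ minors of the loading matrix are nonzero, so Theorem 2 applies with $n=1$. It provides a stable law for $(s,y)$, of index $1.99$ say, under which none of the ten bivariate distributions changes. Every rank correlation, bivariate copula and cross-product quantile is therefore constant over time.

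Nevertheless, the factor-hedged portfolio satisfies

$$u_1-u_2+u_4+2u_5=(1\mp\rho)(s_1-s_2).$$

At the break, its value-at-risk at every level is multiplied by $(1+\rho)/(1-\rho)$. This factor is $19$ for $\rho=0.9$. The innovation law does not depend on $\rho$, so the factor can be arbitrarily large.

## 5 Conclusion

Bounded scores remove moment conditions from the null distribution of a volatility test, but a pairwise test still needs a tail condition to be omnibus. Condition (1) is the exact requirement for identification. For regularly varying tails, either pairwise scores attain the Gaussian detection rate or some fixed changes are invisible to every pair.

Our negative results are worst-case statements, and they do not apply to elliptical innovations. The constants in Theorems 4 and 5 depend on the class of laws, and we do not provide a data-driven calibration. We leave open the necessity of (1) for pairs when $d\in\{3,4\}$, the case $\gamma=1$ for cross-products, and groups of $k\ge d/3$ assets.

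## Supplementary Material

In Sections S.1, S.4 and S.5, the matrices $S_0\neq S_1$ and the vector $\varepsilon$ satisfy Assumptions 1 and 2. For Theorem 1 this is no restriction, since $K$ may be taken large. Put

$$\Delta=S_1-S_0,\quad\theta=\|\Delta\|_F,\quad X=S_0\varepsilon,\quad Y=S_1\varepsilon,\quad D=Y-X,\quad M=S_0^{-1}-S_1^{-1}.$$

Then $\theta\le C$, $\|M\|_F\le K^2\theta$, and $\|S_1^2-S_0^2\|_F=\|S_1\Delta+\Delta S_0\|_F\asymp\theta$. Direct multiplication gives $S_1MS_1=\Delta+\Delta S_0^{-1}\Delta$ and $S_0MS_0=\Delta-\Delta S_1^{-1}\Delta$. Together with Assumption 2(a), this yields

$$Y^\top MY-X^\top MX\ge\frac2K|D|^2,\qquad E\{|D|^2\mathbb I(|\varepsilon|\le K)\}\ge\frac{\theta^2}K. \tag{S1}$$

### S.1 Proof of Theorem 1

**Lemma 1.** *Let $\eta$ be Lipschitz and nonincreasing, equal to one on $[0,K^2]$ and to zero on $[R,\infty)$. Put*

$$\Phi(z)=\int_0^{|z|}x\eta(x)^2dx,\qquad \mathcal E(H)=\int_0^\infty x^3\eta'(x)^2H(x/K)\,dx.$$

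*With constants depending only on $(K,d,\mathcal A)$,*

$$\max_{a\in\mathcal A}|E\Phi(a^\top Y)-E\Phi(a^\top X)|\ge c\theta-C\min\{\mathcal E(H),\ \theta\,\mathcal E(H^*)\}.$$

*Proof.* Write $M=\sum_ac_aaa^\top$ with $\sum_a|c_a|\le C\theta$. Let $\varrho=K|\varepsilon|$, which bounds $|a^\top X|$ and $|a^\top Y|$. Set $\delta(z)=\eta(|z|)-\eta(\varrho)$. Then

$$
\begin{aligned}
Z&:=\sum_ac_a\{\Phi(a^\top Y)-\Phi(a^\top X)\}\\
&=\tfrac12\eta(\varrho)^2(Y^\top MY-X^\top MX)+\sum_ac_a\int_{a^\top X}^{a^\top Y}z\{2\eta(\varrho)\delta(z)+\delta(z)^2\}\,dz.
\end{aligned}
$$

Let $J_j=\int_0^\varrho x^j\eta'(x)^2dx$. For $|z|\le\varrho$, the Cauchy–Schwarz inequality gives

$$|z|\delta(z)^2\le\int_{|z|}^\varrho x^2\eta'(x)^2dx.$$

Consequently $|z|\delta^2\le J_2$, $z^2\delta^2\le J_3$ and $\int_{-\varrho}^\varrho|z|\delta^2dz\le2J_3$. Each interval of integration has length at most $|D|\le\theta\varrho$. By (S1),

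$$Z\ge\frac{\eta(\varrho)^2|D|^2}K-C\theta\eta(\varrho)|D|J_3^{1/2}-C\theta\min(J_3,\theta\varrho J_2).$$

The middle term is at most $\eta(\varrho)^2|D|^2/(2K)+C\theta^2J_3$ in absolute value. Since $J_3\le\varrho J_2$ and $\theta\le C$, we have $\theta J_3\le C\min(J_3,\theta\varrho J_2)$. Hence

$$EZ\ge\frac{\theta^2}{2K^2}-C\theta\min\{EJ_3,\ \theta E(\varrho J_2)\}.$$

Now $\Pr(\varrho>x)\le H(x/K)$ and $E\{\varrho\,\mathbb I(\varrho>x)\}\le xH^*(x/K)$. Fubini's theorem gives $EJ_3\le\mathcal E(H)$ and $E(\varrho J_2)\le\mathcal E(H^*)$. The claim follows because $\sum_a|c_a|\le C\theta$. ∎

*Sufficiency in (a) and (b).* Take $-\eta'$ proportional to $1/\{x^3H(x/K)\}$ on $[K^2,R]$. Then

$$\mathcal E(H)=\Big\{\int_{K^2}^R\frac{dx}{x^3H(x/K)}\Big\}^{-1},$$

which tends to zero as $R\to\infty$ under (1). By Lemma 1, some portfolio changes its distribution. The choice $\mathcal A=\{(e_i+e_j)/2\}$ gives the statement for pairs.

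Under (4), the same construction with $H^*$ gives a single $\Phi$, depending only on $(H,K,d,\mathcal A)$, such that

$$\max_{a\in\mathcal A}|E\Phi(a^\top Y)-E\Phi(a^\top X)|\ge c\theta. \tag{S2}$$

We use this bound in Sections S.4 and S.5.

*Sufficiency in (c).* We may assume $0\le\gamma<1$. Choose $\kappa\in(0,1)$ with $2/(1+\kappa)>1+\gamma$. For $0<\sigma\le\kappa/2$, let $\varphi(z)=\operatorname{sgn}(z)|z|^{1-\sigma}/(1-\sigma)$. On $|z|\le K^2$ we have $|\varphi'(z)-1|\le C\sigma|z|^{-\kappa}$.

If $|\varepsilon|=1$, then $|Y_iY_j-X_iX_j|\le2K|D|$. By (S1) and Young's inequality,

$$\sum_{i,j}M_{ij}\{\varphi(Y_iY_j)-\varphi(X_iX_j)\}\ge\frac{2|D|^2}K-C\sigma|D|^{1-\kappa}\ge\frac{|D|^2}K-C\sigma^{2/(1+\kappa)}.$$

The left side is homogeneous of degree $2-2\sigma$ in $\varepsilon$, and $E|\varepsilon|^{2-2\sigma}\le C\sigma^{-1-\gamma}$. If no cross-product changed its distribution, taking expectations would give

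$$E\{|D|^2|\varepsilon|^{-2\sigma}\mathbb I(\varepsilon\ne0)\}\le C\sigma^{2/(1+\kappa)-1-\gamma}.$$

Letting $\sigma\to0$ and using Fatou's lemma gives $D=0$ almost surely, which contradicts (S1).

*Necessity.* Theorem 2(a) with $n=1$ gives the negative statements in (a) and (c). Theorem 2(b) gives the one in (b). ∎

### S.2 Proof of Theorem 2

Call a map on $\mathbb R^m$ *admissible* if it is odd, positively homogeneous of degree one, and smooth away from the origin.

**Lemma 2.** *Let $\ell:\mathbb R^m\to\mathbb R^r$ be admissible and let $C_0>0$. There is a symmetric, infinitely divisible vector $(s,y)$ with a smooth density whose characteristic function at $(\xi,b)$ depends, on the cone $|\xi|\le C_0|b|$, only on $b$ and $|\xi|^2-\xi^\top\ell(b)$. It can be taken $\alpha$-stable, for any $\alpha\in(0,2)$. If the integral in (1) is finite, it can instead be taken to satisfy*

$$\Pr\{|(s,y)|>Lx\}\le CL^{-1/2}H(x),\qquad x,L\ge1.$$

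*Proof. Step 1: weights.* In the stable case put $v(x)=1$ and $p(x)=x^{-\alpha}$. In the other case, the numbers $v_j=1/\{4^jH(2^{j+1})\}$ are summable, since $H$ is monotone. Put

$$v(x)=(1+x)^{-1/2}+\sum_{j\ge0}v_j\frac{(2^{-j}x)^{1/2}}{1+2^{-j}x},\qquad p(x)=\frac{\min(x,1)}{x^2v(x)}.$$

Then $\int_1^\infty v(x)\,dx/x<\infty$. For $x\in[2^j,2^{j+1}]$, the $j$th term shows that $p(x)\le CH(x)$.

In both cases $v$ is bounded, $v\ge c$ on $(0,1]$, and

$$|x^jv^{(j)}|\le C_jv,\qquad |xv'/v|\le\tfrac12,\qquad -\tfrac52\le xp'/p\le-c.$$

Moreover,

$$\int_0^xz\,v(z)^2p(z)\,dz\le Cx^2v(x)p(x). \tag{S3}$$

In the second case, (S3) says that $\int_0^x\min(z,1)v(z)\,dz/z\le C\min(x,1)$. This is where the finite integral is used.

*Step 2: the candidate exponent.* Let $\sigma(x)=\kappa xv(x)$ with $\kappa>0$ small. The constants in Steps 2–4 do not depend on $\kappa$. Let $\chi:\mathbb R^r\to[0,1]$ be smooth and radial, equal to one on the unit ball and to zero outside the ball of radius two. For $b\ne0$, define

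$$g(\xi,b)=\xi^\top\ell(b)\,\chi\{\sigma(1/|b|)\xi\},$$

$$\Psi(\xi,b)=\int_0^\infty\Big[1-e^{-x^2|b|^2-\sigma(x)^2\{|\xi|^2-g(\xi,b)\}}\Big]p(x)\frac{dx}x.$$

On the cone, $\sigma(1/|b|)|\xi|\le\kappa C_0\sup v\le1$. Thus $g=\xi^\top\ell(b)$ there, and $\Psi$ has the required form. It remains to show that $e^{-\Psi}$ is a characteristic function.

Let $\Psi_0$ be the same integral with $g=0$, and put $w(x)=p(x)\sigma(x)^{-r}x^{-m}$. Then $\Psi_0$ is the exponent of the symmetric Lévy density

$$\nu_0(s,y)=(4\pi)^{-d/2}\int_0^\infty w(x)\exp\Big\{-\frac{|s|^2}{4\sigma(x)^2}-\frac{|y|^2}{4x^2}\Big\}\frac{dx}x.$$

*Step 3: the perturbation at one scale.* Let $\psi$ be smooth, radial and supported in $1/2\le|b|\le2$, with $\sum_{\lambda\in2^{\mathbb Z}}\psi(\lambda b)=1$ for $b\neq0$. Put $P_\lambda=\psi(\lambda b)(\Psi_0-\Psi)$.

Use the variables $\tilde\xi=\sigma(\lambda)\xi$ and $\tilde b=\lambda b$, and write $x_1=x/\lambda$ and $x_2=\sigma(x)/\sigma(\lambda)$. Then $\sigma(x)^2g=\kappa v(\lambda)x_2^2g_\lambda$, where

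$$g_\lambda=\tilde\xi^\top\ell(\tilde b)\,\chi\{\tilde\xi\,\sigma(\lambda/|\tilde b|)/\sigma(\lambda)\}.$$

For $1/2\le|\tilde b|\le2$, this function is supported in $|\tilde\xi|\le C$, and each of its derivatives is bounded uniformly in $\lambda$. The integrand of $\Psi_0-\Psi$ with respect to $p(x)\,dx/x$ is

$$\kappa v(\lambda)x_2^2g_\lambda\int_0^1\exp\big\{-x_1^2|\tilde b|^2-x_2^2|\tilde\xi|^2+\vartheta\kappa v(\lambda)x_2^2g_\lambda\big\}\,d\vartheta.$$

For small $\kappa$,

$$\sigma(x)^2|g|\le C\kappa\,\sigma(x)|\xi|\cdot x|b|\le\tfrac12\{\sigma(x)^2|\xi|^2+x^2|b|^2\}.$$

The exponent is therefore at most $-x_1^2/8$. Also $x_2\le\max(1,x_1^{3/2})$. Hence the derivatives of the integrand in $(\tilde\xi,\tilde b)$, up to order $N=4d+8$, are bounded by $C\kappa v(\lambda)x_2^2e^{-x_1^2/9}$.

The integral of this bound is at most $C\kappa p(\lambda)$. This follows from (S3) on $x\le\lambda$, and from $p(x)\le p(\lambda)$ on $x>\lambda$. Integration by parts now shows that $P_\lambda$ is the Fourier transform of a function $\nu_\lambda$ with

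$$|\nu_\lambda(s,y)|\le C\kappa\,w(\lambda)\{1+|s|/\sigma(\lambda)+|y|/\lambda\}^{-N}.$$

Since $P_\lambda$ is real and even and vanishes at the origin, $\nu_\lambda$ is real and even and has integral zero.

*Step 4: positivity.* Fix $(s,y)\ne0$, and define $\lambda_*$ by $\max\{|s|/\sigma(\lambda_*),|y|/\lambda_*\}=1$. Integrating over $x\in[\lambda_*,2\lambda_*]$ gives $\nu_0(s,y)\ge cw(\lambda_*)$.

For $\lambda\ge\lambda_*$ we have $w(\lambda)\le w(\lambda_*)\lambda_*/\lambda$. For $\lambda<\lambda_*$ we have $w(\lambda)\le w(\lambda_*)(\lambda_*/\lambda)^{2d+3}$, while $1+|s|/\sigma(\lambda)+|y|/\lambda\ge(\lambda_*/\lambda)^{1/2}$. Summing two geometric series gives

$$\sum_{\lambda\in2^{\mathbb Z}}|\nu_\lambda|\le C\kappa\nu_0.$$

For small $\kappa$, the function $\nu=\nu_0+\sum_\lambda\nu_\lambda$ lies between $\nu_0/2$ and $2\nu_0$. It is therefore a symmetric Lévy density. By dominated convergence, its exponent is $\Psi_0-\sum_\lambda P_\lambda$, which equals $\Psi$ for $b\ne0$.

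*Step 5: properties of the law.* Fix such a $\kappa$. The exponent is at least $\Psi_0/2$, which grows at least like a positive power at infinity. The law thus has a smooth density. In the stable case $g$ is homogeneous of degree two, so $\Psi$ is homogeneous of degree $\alpha$.

In the other case, separate the jumps larger than $x$ and apply Markov's inequality with fourth moments to the rest. This gives $\Pr\{|(s,y)|>x\}\le C(m_4+m_2^2)$, where

$$m_j=\int\min(1,|z|/x)^j\nu(z)\,dz\le C\int_0^\infty\min(1,z/x)^jp(z)\frac{dz}z.$$

Here $zp'/p\in[-5/2,-1/2]$, so $m_4\le Cp(x)$. Also $p(z)\le Cz^{-3/2}$, so $m_2^2\le Cx^{-3}\le Cp(x)$ for $x\ge1$. Finally, $p(Lx)\le L^{-1/2}p(x)\le CL^{-1/2}H(x)$. ∎

Let $b_1,\dots,b_d$ be the columns of $(B,I_m)$, and put $b(a)=\sum_ia_ib_i$. In the setting of part (a), write $a'=(a_1,\dots,a_n)^\top$ and $a''=(a_{n+1},\dots,a_{2n})^\top$.

**Lemma 3.** *There are admissible maps $\ell',\ell'':\mathbb R^m\to\mathbb R^n$ such that, for every $a$ with at most two nonzero entries,*

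$$\ell'(b(a))\,a''^\top+a'\,\ell''(b(a))^\top=a'a''^\top. \tag{S4}$$

*Proof.* Fix $b_0\ne0$. Let $U$ be the set of nonzero vectors that lie outside all those planes $\operatorname{span}(b_i,b_j)$ which do not contain $b_0$. This is an open symmetric cone containing $b_0$. We find linear maps that satisfy (S4) whenever $b(a)\in U$.

Suppose first that no plane with $i\le n<j\le2n$ contains $b_0$. Then $a'a''^\top=0$ whenever $b(a)\in U$, and the zero maps work.

Otherwise $b_0=\beta_ib_i+\beta_jb_j$ for some $i\le n<j\le2n$. By symmetry, assume $\beta_j\ne0$. Take $\ell'=0$ and $\ell''(b)=h(b)e_{j-n}$, where $h$ is linear, $h(b_j)=1$, and $h(b_1)=\dots=h(b_n)=0$.

If $a'=0$, both sides of (S4) vanish. If $a'\ne0$, then $a$ is supported in a pair $\{i',l\}$ with $i'\le n$, and $b(a)\in U$ implies $b_0\in\operatorname{span}(b_{i'},b_l)$. Thus $b_j\in\operatorname{span}(b_1,\dots,b_n,b_l)$, and linear independence forces $l=j$. Then $\ell''(b(a))=a''$, and (S4) holds.

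Equation (S4) is preserved by convex combinations. We may therefore glue the local solutions with a finite, smooth, even partition of unity on the sphere. ∎

*Proof of Theorem 2.* By (3), the characteristic function of $S(\Gamma)\varepsilon$ at $a$ equals that of $(s,y)$ at $(\xi,b(a))$, where $\xi=\Gamma(a_1,\dots,a_r)^\top$.

For (a), let $a$ have at most two nonzero entries. Then $|b(a)|\ge c|a|$ and $|\xi|\le2|a|$, so $(\xi,b(a))$ lies in a fixed cone. Take $\ell=4(\ell',\ell'')$. We have $\xi=(a'+\rho Oa'',\,a''+\rho O^\top a')$, and (S4) gives

$$
\begin{aligned}
|\xi|^2&=(1+\rho^2)(|a'|^2+|a''|^2)+4\rho\,a'^\top Oa'',\\
\xi^\top\ell&=4(a'^\top\ell'+a''^\top\ell'')+4\rho\,a'^\top Oa''.
\end{aligned}
$$

The difference does not depend on $O$. By Lemma 2, neither does any bivariate characteristic function.

For (b), the kernel of $b(\cdot)$ is spanned by $(1,-B)$. Since $d\ge3$, we can choose $B$ so that this vector is not in the span of any two elements of $\mathcal A$. The vectors $b(a)$ are then nonzero, and they are nonparallel for nonparallel $a$. Hence some admissible $\ell$ satisfies $\ell(b(a))=3a_1$ on every line spanned by an element of $\mathcal A$. On these lines, $|\xi|^2-\xi\ell=-2a_1^2$ for both $\Gamma=1$ and $\Gamma=2$, and Lemma 2 applies.

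Multiplying $\varepsilon$ by a small constant places its law in $\mathcal P(H)$. The stable case of Lemma 2 gives (c). ∎

### S.3 Proof of Theorem 3

Let $V=\operatorname{span}(v_1,\dots,v_r)$ and $W=V^\perp$, and let $P$ be the orthogonal projection onto $W$. Let $V_J$ and $W_J$ consist of the vectors in these spaces whose coordinates in $J$ vanish. For almost every basis, all minors of $(v_1,\dots,v_d)$ are nonzero. This has three consequences.

- **(G1)** For $|J|\le2k$, the coordinate projection $W\to\mathbb R^J$ is onto.
- **(G2)** For $|J|\le k$, the coordinate projection $V\to\mathbb R^J$ is onto.
- **(G3)** For $|J|\le k$, there is a unit vector $v\in V_J$ such that $v,Av,\dots,A^{r-1}v$ span $V$.

To see (G3), fix $i\le r$ and cancel the $J$-coordinates of $v_i$ using $|J|$ other basis vectors of $V$. This shows that $V_J$ is not orthogonal to $v_i$. A generic $v\in V_J$ thus has $v^\top v_i\ne0$ for all $i\le r$, and the Vandermonde determinant gives the claim.

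Call a continuous function *$k$-additive* if it is a sum of functions of at most $k$ coordinates each. Let $\|\cdot\|_R$ be the supremum norm on $\{|x|\le R\}$. Let $x^L$ be $x$ with its coordinates outside $L$ set to zero, and define

$$f^J(x)=\sum_{L\subset J}(-1)^{|J\setminus L|}f(x^L),\qquad\Pi f=\sum_{|J|\le k}f^J.$$

By inclusion–exclusion, $f$ is $k$-additive if and only if $\Pi f=f$. Also $\|f^J\|_R\le2^k\|f\|_R$. Below, $f$ is $k$-additive, $\omega(R)=\|f-f\circ P\|_R$, and constants depend only on $(A,k,\alpha)$.

*Step 1. For each $R$ there is a $k$-additive polynomial $q$ with $q\circ P=q$ and $\|f-q\|_R\le C\omega(CR)$.*

Write $\Delta_hf=f(\cdot+h)-f$, and let $|h|\le2R$. By (G2), for each $J$ with $|J|=k$ there is $h_J$ that vanishes on $J$ and satisfies $h-h_J\in V$ and $|h_J|\le CR$. Then $\prod_J\Delta_{h_J}f=0$.

Replace the factors $\Delta_{h_J}$ by $\Delta_h$ one at a time. Each replacement creates a bounded number of increments of $f$ along $V$, and each is at most $2\omega(CR)$. Thus $\|\Delta_h^Nf\|_R\le C\omega(CR)$, with $N=\binom dk$.

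The multivariate Whitney theorem (Brudnyi, 1970; Dekel and Leviatan, 2004) states that a continuous $f$ on a ball is within $C(d,N)\sup|\Delta_h^Nf(x)|$, uniformly, of a polynomial of degree less than $N$. The supremum is over $x$ and $x+Nh$ in the ball. We obtain such a polynomial $q_1$ with $\|f-q_1\|_R\le C\omega(CR)$. It follows that

$$\|q_1-\Pi q_1\|_R+\|q_1-q_1\circ P\|_R\le C\omega(CR).$$

The left side is a seminorm on a finite-dimensional space, so it dominates a multiple of the distance to its kernel. By dilation, the constant does not depend on $R$. Take $q$ to be a nearest point of that kernel.

*Step 2. If $f(Ax)-f(x)\ge-(1+|x|)^\alpha$ for all $x$, then for $R,L\ge1$,*

$$\omega(R)\le C\epsilon,\qquad\text{where }\epsilon=(LR)^\alpha+L^{-2}\|f\|_{CLR}. \tag{S5}$$

For $|J|=k$, let $\zeta_J$ be independent vectors with smooth densities supported in the unit ball of $W_J$. Put $T_Jf=Ef(\cdot+LR\zeta_J)$. These operators commute, and $\prod_J(1-T_J)f=0$. Hence $f$ is a signed sum of $2^N-1$ functions of the form

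$$\tilde f=Ef(\cdot+LR\zeta),\qquad\zeta=\sum_{J\in\mathcal S}\zeta_J,$$

where $\mathcal S$ is a nonempty collection of $k$-sets. It suffices to bound $\|\tilde f-\tilde f\circ P\|_R$.

Let $I=\bigcap_{J\in\mathcal S}J$. By (G1), $W_J+W_{J'}=W_{J\cap J'}$ whenever $|J|,|J'|\le k$. Thus $\zeta$ has a smooth, compactly supported density on $W_I$.

Take $v\in V_I$ from (G3). There is $C_1\ge1$ such that any point of $V$ of norm at most $R$ can be moved to any other such point by $r$ steps of the form $x\mapsto Ax+sv$ with $|s|\le C_1R$. Fix $y\in W$ with $|y|\le R$, and let

$$\mathcal D=y+\{z\in V:|z|\le C_1R/(1-\max_i\lambda_i)\}.$$

These steps map $\mathcal D$ into itself. From any point of $\mathcal D$, they reach any $y+z$ with $z\in V$ and $|z|\le R$ in a bounded number of steps, by first contracting with $s=0$.

We need two estimates on $\mathcal D$. First, $A\zeta=\zeta$, so

$$\tilde f(Ax)-\tilde f(x)\ge-C(LR)^\alpha.$$

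Second, for each $J$ with $|J|\le k$, (G1) gives $w\in W$ that agrees with $v$ on $I\cup J$. Then $w\in W_I$, and shifting $f^J$ along $v$ is the same as shifting it along $w$. Transferring this shift to the density of $\zeta$ and differentiating twice gives

$$|\partial_v^2\tilde f|\le C(LR)^{-2}\|f\|_{CLR}.$$

Combining the two estimates, for $x\in\mathcal D$ and $|s|\le C_1R$,

$$\tilde f(x)\le\tfrac12\{\tilde f(Ax+sv)+\tilde f(Ax-sv)\}+C\epsilon.$$

The function $U=\max_{\mathcal D}\tilde f-\tilde f$ is nonnegative on $\mathcal D$, so $U(Ax+sv)\le2U(x)+C\epsilon$. Starting from a maximizer of $\tilde f$, we obtain $U(y+z)\le C\epsilon$ for all $z\in V$ with $|z|\le R$. Thus $|\tilde f(y+z)-\tilde f(y)|\le C\epsilon$, which proves (S5).

*Step 3. If $f$ is bounded and $f(Ax)-f(x)\ge-(1+|x|)^\alpha$, then $|f(Ax)-f(x)|\le C(1+|x|)^\alpha$.*

Take $q$ from Step 1 at radius $CLR$, and apply Step 2 to $f-q$. Since $PA=P$, subtracting $q$ changes neither $\omega$ nor $f\circ A-f$. Therefore

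$$\omega(R)\le C(LR)^\alpha+CL^{-2}\omega(CLR).$$

The quantity $\Omega=\sup_{R\ge1}R^{-\alpha}\omega(R)$ is finite and satisfies $\Omega\le CL^\alpha+CL^{\alpha-2}\Omega$. Because $\alpha<2$, a large fixed $L$ gives $\Omega\le C$. Finally, $|f(Ax)-f(x)|\le2\omega(1+|x|)$.

*Step 4. Construction of the law.* Let $\mu_0=N(0,I_d)$. As $f$ ranges over the bounded $k$-additive functions, the functions

$$\gamma_f=(f\circ A-f)/(1+|x|)^\alpha$$

form a subspace of $C_0(\mathbb R^d)$. Define $\mathcal L(\gamma_f)=-\int(f\circ A-f)\,d\mu_0$. Step 3, applied to positive multiples of $-f$, gives

$$\mathcal L(\gamma_f)\le C\sup_x\max\{\gamma_f(x),0\}.$$

The right side is sublinear, so the Hahn–Banach theorem extends $\mathcal L$ to $C_0(\mathbb R^d)$ with the same bound. The extension is positive. By the Riesz theorem it is integration against a finite measure $\nu\ge0$.

The measure $\mu=\mu_0+(1+|x|)^{-\alpha}\nu$ is finite and nondegenerate, and it has a finite moment of order $\alpha$. It satisfies $\int f\circ A\,d\mu=\int f\,d\mu$ for every bounded $k$-additive $f$. Normalizing $\mu$ and averaging it with its reflection completes the proof. ∎

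### S.4 Proof of Theorem 4

**Lemma 4.** *Let $Z_0,Z_1$ have distribution functions $F_0,F_1$, and suppose $|Z_1-Z_0|\le\theta W$. Let $\Phi$ be 1-Lipschitz and constant on each component of $\{|z|\ge R\}$. Let $G$ be nondecreasing, and put $d_j^2=\int_{\tau_0}^{1-\tau_0}\{\tau-F_j(G(\tau))\}^2d\tau$. For all $\gamma,L>0$,*

$$|E\Phi(Z_1)-E\Phi(Z_0)|\le4R\gamma+\theta E(W-L)_++2\theta L\Big\{\tau_0+\gamma+\frac{d_0^2+d_1^2}{\gamma^2}\Big\}.$$

*Proof.* Let $Q_j$ be the quantile functions. The left side is at most $\int_0^1|\Phi(Q_1)-\Phi(Q_0)|\,d\tau$.

Call $\tau$ good if both points $\tau'=\tau\pm\gamma$ lie in $[\tau_0,1-\tau_0]$ and satisfy $|\tau'-F_j(G(\tau'))|<\gamma$ for $j=0,1$. For good $\tau$, both $Q_j(\tau)$ lie in $[G(\tau-\gamma),G(\tau+\gamma)]$. Let $G_R$ be $G$ clipped to $[-R,R]$. The good set contributes at most $\int\{G_R(\tau+\gamma)-G_R(\tau-\gamma)\}\,d\tau\le4R\gamma$.

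By Chebyshev's inequality, the remaining set has measure at most $2\{\tau_0+\gamma+(d_0^2+d_1^2)/\gamma^2\}$. On this set, use $|Q_1-Q_0|\le\theta L+(|Q_1-Q_0|-\theta L)_+$. The quantile coupling minimizes the expectation of any convex function of the difference, so the last term integrates to at most $\theta E(W-L)_+$. ∎

*Proof of Theorem 4.* In case (a), take $\Phi$ from (S2), rescaled to be 1-Lipschitz, and $W=|\varepsilon|$.

In case (b), let $\Phi$ clip its argument to $[-R,R]$, and take $W=2K|\varepsilon|^2$. By (S1),

$$E\sum_{i,j}M_{ij}\{\Phi(Y_iY_j)-\Phi(X_iX_j)\}\ge\frac{2\theta^2}{K^2}-C\theta^2E\{|\varepsilon|^2\mathbb I(K^2|\varepsilon|^2>R)\}\ge\frac{\theta^2}{K^2}$$

for $R$ large enough, depending only on $(H,K,d)$.

In either case, some member $f$ of the family satisfies $|E\Phi(f(Y))-E\Phi(f(X))|\ge c_1\theta$, and $|f(Y)-f(X)|\le\theta W$. The variable $W$ is uniformly integrable over $\mathcal P(H)$. In case (a) this is because (4) forces $\int H<\infty$.

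We now choose the constants in Lemma 4. Take $L$ with $E(W-L)_+\le c_1/8$ over the class. Then take $\tau_0<1/2$ with $2L\tau_0\le c_1/8$. Finally take $\gamma=c_2\theta$, with $c_2$ so small that $4R\gamma+2\theta L\gamma\le c_1\theta/4$. Lemma 4 gives $\theta^2\le C(d_0^2+d_1^2)$.

Apply this to the dates $t$ and $t'$ with $G=G^f$. Writing $\Lambda(t)$ for the $t$th summand in (2), we obtain

$$\|\Sigma_t-\Sigma_{t'}\|_F^2\le C\{\Lambda(t)+\Lambda(t')\}.$$

Averaging over $t$ and $t'$ completes the proof. ∎

### S.5 Proof of Theorem 5

We first show that both scores satisfy

$$c\theta\le|E\phi(Y)-E\phi(X)|_\infty\le C\theta. \tag{S6}$$

In (a), this follows from (S2), the Lipschitz property of $\Phi$, and $E|\varepsilon|\le C$.

For (b), let $\mathcal M$ be the compact convex set of symmetric matrices with eigenvalues in $[1/K,K]$. For $N\in\mathcal M$, put

$$h_N(x)=\frac{xx^\top}{1+x^\top Nx},\qquad m(N)=Eh_N(Y)-Eh_N(X).$$

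Both $|x|\,|\nabla_xh_N|$ and $|x|\,|\nabla_x\nabla_Nh_N|$ are bounded. Every point $x$ on the segment from $X$ to $Y$ satisfies $|D|\le K\theta|x|$. Hence $\|m(N)\|_F\le C\theta$, and $m$ is $C\theta$-Lipschitz on $\mathcal M$.

For the lower bound, write $S_0^{-1/2}S_1S_0^{-1/2}=e^L$ with $L$ symmetric, so that $\|L\|_F\asymp\theta$. The curve $z_s=e^{sL}S_0^{1/2}\varepsilon$, $0\le s\le1$, runs from $S_0^{-1/2}X$ to $S_0^{-1/2}Y$. By the Cauchy–Schwarz inequality,

$$\frac d{ds}\frac{z_s^\top Lz_s}{1+|z_s|^2}=2\,\frac{|Lz_s|^2(1+|z_s|^2)-(z_s^\top Lz_s)^2}{(1+|z_s|^2)^2}\ge\frac{2|Lz_s|^2}{(1+|z_s|^2)^2}.$$

By Assumption 2(a), the right side has expectation at least $c\theta^2$. Integrating over $s$ gives $\operatorname{tr}\{S_0^{-1/2}LS_0^{-1/2}m(S_0^{-1})\}\ge c\theta^2$, so $\|m(S_0^{-1})\|_F\ge c\theta$. Any sufficiently fine finite net $\mathcal N\subset\mathcal M$ now gives (S6).

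*Size and power.* We use the following consequence of Theorem 2 of Merlevède et al. (2009). For $l\ge2$ consecutive centered, uniformly bounded variables with mixing coefficients as in Assumption 3,

$$\Pr\Big(\Big|\sum_tZ_t\Big|\ge x\Big)\le2\exp\{-cx^2/(l+x\log^2l)\}.$$

For a block of length $l\ge(\log T)^5$ and $\zeta\ge1$, this gives

$$\Pr\{|\bar\phi_I-E\bar\phi_I|_\infty>\zeta\delta_T(l)\}\le C(eT/l)^{-c\zeta}.$$

There are at most $T/l$ blocks of each dyadic length $l$. For large $\zeta$, with probability at least $1-\alpha_0$, no such deviation occurs on any block or on the full sample. Under $\mathbb H_0$, this event implies $\widehat Q_T\le2\zeta$.

Under an $(n,\delta)$-change, each stretch contains a dyadic block of length at least $n/4$. By (S6), the expected averages over these two blocks differ by at least $c\delta$, provided $c_*$ is small. On the same event, nonrejection would imply $c\delta\le6\zeta\delta_T(n/4)\le C\zeta\delta_T(n)$. This is impossible for large $C_*$.

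*Lower bound.* Let $\Sigma_t=I_d+\delta e_1e_1^\top$ on one of $\lfloor T/n\rfloor\ge2$ disjoint stretches of length $n$, chosen uniformly at random, and let $\Sigma_t=I_d$ elsewhere. For $\delta=c\,\delta_T(n)\le1/2$, the $\chi^2$ divergence of this mixture from the null is

$$\frac{(1-\delta^2)^{-n/2}-1}{\lfloor T/n\rfloor}\le\frac{(eT/n)^{c^2}-1}{\lfloor T/n\rfloor}.$$

The right side tends to zero as $c\to0$, uniformly in $T/n\ge2$. For small $c$, the total variation distance is therefore at most $\alpha_0$, and the average power is at most $2\alpha_0$. ∎
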